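\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{xcolor}
\usepackage[colorlinks,allcolors=teal]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\NE}{\mathrm{NE}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\clip}{clip}

\title{A Short Proof of PAC Learnability for\\ Strategic Classification with Externalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hossain, Micha, Chen and Procaccia showed that linear classifiers can be PAC learned when a random number of agents, who impose externalities on each other, misreport their features at a pure Nash Equilibrium. We give a proof of about one page. A single application of the mean value theorem shows that the equilibrium is unique and Lipschitz in the classifier. Generalization then follows from Hoeffding's and Markov's inequalities, with no covering numbers or union bound. The sample size printed in the original theorem needs corrections, which we show to be unavoidable. Our bound is slightly stronger than the corrected one and applies to every Lipschitz loss. For quadratic costs, convex externalities and bounded gains, it is independent of the number of agents.
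\end{abstract}

\section{Introduction}
People who are evaluated by a classifier have reason to adapt to it, and \emph{strategic classification} asks how to learn in spite of this \citep{hardt}. Often their choices are linked. An applicant who exaggerates a credential, for instance, is more likely to be audited when many others do the same. \citet{hmcp} modeled such \emph{externalities} by letting the classifier induce a game among the agents. Their main result (Theorem~3 of their paper) is that empirical risk minimization still succeeds when every classifier is evaluated at the equilibrium it induces.

The difficulty is that the equilibrium has no closed form and moves with the classifier. The original proof controls this movement using Berge's maximum theorem, a reduction to local estimates, a second-order Taylor expansion and a level-set argument that confines the maximizer to a small ball. It then establishes uniform convergence through a finite cover of the parameter space. We address two questions:
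\begin{itemize}
\item How little is needed to prove the learning guarantee?
\item Must the sample size grow with the number of interacting agents?
\end{itemize}

\subsection{Our Contributions}
After recalling the model in Section~\ref{sec:model}, we prove the guarantee from two observations. Section~\ref{sec:eq} joins two equilibria by a segment. The slope of the potential in the direction of the change in reports is nonpositive at the start and nonnegative at the end, and the mean value theorem turns this into both uniqueness and a global Lipschitz bound. Section~\ref{sec:learn} observes that a sample which misleads the learner must flatter an entire ball of classifiers, whereas the expected volume of flattered classifiers is exponentially small. Beyond calculus and basic probability, the only result we use is Hoeffding's inequality, which the original proof also uses.

Lemma~\ref{lem:eq} and Theorem~\ref{thm:main} contain the whole proof. Section~\ref{sec:compare} derives the original guarantee from them, after correcting its printed threshold. Section~\ref{sec:models} evaluates the bound for concrete externalities and removes the implicit dependence on the number of agents that \citet{hmcp} noted.

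\subsection{Related Work}
The model, its potential function and the learnability theorem are due to \citet{hmcp}, whose proof is the only earlier one we know of. Our estimate~\eqref{eq:loss}, which passes from equilibria to losses, uses the same splitting as theirs. Learnability with agents who respond separately has been studied through strategic VC dimension \citep{sundaram} and definability \citep{filmus}.

Both of our observations have classical roots. Comparing the first-order conditions at two equilibria is the method of \citet{rosen} for uniqueness, and Lemma~\ref{lem:eq} is an instance of the well-known stability of strongly monotone variational inequalities \citep[see][]{dafermos}. That theory already shortens the first half of the original proof. The usual route for the second half \citep[e.g.,][]{ssss} is to construct a net, bound its size by a packing argument, take a union bound and extend the estimate beyond the net. We use one set inclusion and Markov's inequality instead. The idea of bounding a random function by integrating over a neighborhood of its maximum comes from the work of \citet{salem} on random trigonometric polynomials; see also \citet{kahane}. Taking that neighborhood to be a shrunken copy of the domain is borrowed from the analysis of universal portfolios by \citet{blum}. Our contribution is the short proof obtained by bringing these ideas to this problem.

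\section{Model}\label{sec:model}
\paragraph{Preliminaries:} An \emph{instance} $Z$ consists of a random number $k\le k_{\max}$ of agents, with features $x_i\in[0,1]^d$ and labels $y_i\in\{-1,+1\}$ drawn from a data distribution. The learner chooses $\omega$ in the ball $\Omega=\{\omega\in\mathbb{R}^d:\|\omega\|\le r\}$. Agent $i$ then reports $U_i\in[0,1]^d$ and receives the score $\langle U_i,\omega\rangle$. The reports are the rows of a matrix $U\in[0,1]^{k\times d}$, so the vector of scores is $U\omega$. We use the Euclidean norm for vectors and the Frobenius norm for report matrices.

\paragraph{Utility and Externality:} Agent $i$ has a gain $g_i=g^+(x_i)$, pays a cost $c(x_i,U_i)$ and suffers an externality $t_{ij}=t(x_i,U_i,x_j,U_j)$ from each other agent $j$, where $t_{ij}=t_{ji}$. Her utility is
\[
u_i=g_i\langle U_i,\omega\rangle-c(x_i,U_i)-\sum_{j\ne i}t_{ij}.
\]

\paragraph{Game-Theoretic Model:} A report matrix is a \emph{pure Nash Equilibrium} (PNE) if no agent can gain by changing her own row. A \emph{potential} is a function $\Phi_Z(U,\omega)$ such that $\Phi_Z-u_i$ does not depend on $U_i$, for every $i$ \citep{monderer}. By inspection, the utilities above have the potential
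\begin{equation}\label{eq:potential}
\Phi_Z(U,\omega)=\sum_i g_i\langle U_i,\omega\rangle-\sum_i c(x_i,U_i)-\sum_{i<j}t_{ij}.
\end{equation}
This particular form plays no role until Section~\ref{sec:models}. We allow any game with a potential that is twice differentiable in $(U,\omega)$ and strictly concave in $U$.

\paragraph{Learning Problem:} The loss $\ell(s,y)$ is $\lambda$-Lipschitz in the score $s$. Let $B>0$ satisfy $|\ell(s,y)-\ell(s',y)|\le B$ for both labels and all possible scores $s,s'$. One can always take $B=2\lambda r\sqrt d$, and $B=1$ works for losses in $[0,1]$. Write $\NE_Z(\omega)$ for the PNE, which is unique by Lemma~\ref{lem:eq} below.

\begin{definition}
Given independent copies $Z_1,\dots,Z_n$ of $Z$, the instance loss, true risk and empirical risk are
\[
L_Z(\omega)=\frac1k\sum_{i=1}^k\ell\big(\langle \NE_Z(\omega)_i,\omega\rangle,y_i\big),\qquad
R(\omega)=\E L_Z(\omega),\qquad
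\hat R(\omega)=\frac1n\sum_{j=1}^nL_{Z_j}(\omega).
\]
We let $\omega^*$ and $\hat\omega$ denote any minimizers over $\Omega$ of $R$ and $\hat R$, respectively.\footnote{Minimizers exist by~\eqref{eq:loss} and compactness. As usual, $L_Z(\omega)$ and $\hat\omega$ are taken to be measurable in the data.}
\end{definition}

\section{Equilibrium Properties}\label{sec:eq}
The guarantee of \citet{hmcp} is expressed through the curvature of the potential and the operator norm of its mixed derivative:
\[
\kappa_Z=\tfrac12\inf_{U,\omega}\lambda_{\min}\big(-\nabla_U^2\Phi_Z\big),\qquad
b_Z=\sup_{U,\omega}\big\|\nabla^2_{\omega U}\Phi_Z\big\|_{\mathrm{op}}.
\]
Their constants are $\gamma=\sup_Z(b_Z+1)$ and $\eta=\sup_Z(b_Z+1)/\kappa_Z$.\footnote{They write $c$ for $\kappa_Z$, omit the minus sign that makes it positive, and evaluate the constants on an instance with $k_{\max}$ agents. For $\eta$ to be a Lipschitz constant on every instance, as their theorem requires, the worst case over instances is needed; see Appendix~\ref{app}.} Their theorem asserts nothing when $\eta=\infty$, so we assume $\eta<\infty$. In particular, $\kappa_Z>0$. We work with the smaller constant
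\[
\rho=\sup_Z\frac{b_Z}{2\kappa_Z\sqrt k}\;\le\;\frac\eta2 .
\]

\begin{lemma}\label{lem:eq}
Every instance $Z$ has exactly one PNE for each classifier, and for all $\omega,\omega'\in\Omega$,
\[
\|\NE_Z(\omega)-\NE_Z(\omega')\|\le\rho\sqrt k\,\|\omega-\omega'\|.
\]
\end{lemma}
\begin{proof}
A maximizer of $\Phi_Z(\cdot,\omega)$ on the compact box is a PNE. Now let $U$ be any PNE at $\omega$ and $V$ any PNE at $\omega'$. Put $W=V-U$ and
\[
h(s)=\big\langle\nabla_U\Phi_Z\big(U+sW,\ \omega+s(\omega'-\omega)\big),\,W\big\rangle,\qquad 0\le s\le1.
\]
At $(U,\omega)$, agent $i$ cannot gain by moving toward $V_i$, so $\langle\nabla_{U_i}\Phi_Z(U,\omega),W_i\rangle\le0$. Summing over $i$ gives $h(0)\le0$. The same reasoning at $(V,\omega')$ gives $h(1)\ge0$. By the mean value theorem and the chain rule, some $s\in(0,1)$ satisfies
\[
0\le h'(s)\le-2\kappa_Z\|W\|^2+b_Z\|\omega'-\omega\|\,\|W\|.
\]
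Hence $\|W\|\le\frac{b_Z}{2\kappa_Z}\|\omega'-\omega\|\le\rho\sqrt k\,\|\omega'-\omega\|$. The case $\omega'=\omega$ gives uniqueness.
\end{proof}

\section{Learning and Generalization}\label{sec:learn}
We use the inequality of \citet{hoeffding} in the following form: the average of $n$ independent random variables with values in $[-B,B]$ exceeds its mean by at least $a>0$ with probability at most $\exp(-na^2/(2B^2))$.

\begin{theorem}\label{thm:main}
Let $M=\lambda(\sqrt d+\rho r)$, so that $M\le\lambda(d+\eta r)$. For every $\eps>0$ and $n\ge1$,
\[
\Pb\big(|R(\hat\omega)-R(\omega^*)|\ge\eps\big)\le\Big(\frac{8Mr}{\eps}\Big)^{d}\exp\Big(-\frac{n\eps^2}{8B^2}\Big).
\]
Thus, for any $\delta>0$, this probability is at most $\delta$ whenever
\begin{equation}\label{eq:ours}
n\ge\frac{8B^2}{\eps^2}\Big[\ln\frac1\delta+d\ln\frac{8Mr}{\eps}\Big].
\end{equation}
\end{theorem}
\begin{proof}
Let $U=\NE_Z(\omega)$ and $V=\NE_Z(\omega')$. By Cauchy--Schwarz, the bound $\|U\|\le\sqrt{kd}$ and Lemma~\ref{lem:eq},
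\begin{equation}\label{eq:loss}
|L_Z(\omega)-L_Z(\omega')|\le\frac{\lambda}{\sqrt k}\|U\omega-V\omega'\|
=\frac{\lambda}{\sqrt k}\|U(\omega-\omega')+(U-V)\omega'\|\le M\|\omega-\omega'\|.
\end{equation}
So $R$ and $\hat R$ are $M$-Lipschitz. In particular $0\le R(\hat\omega)-R(\omega^*)\le2Mr$, and we may assume $\eps\le2Mr$. Set $\tau=\eps/(8Mr)<1$, and define
\[
D(\omega)=\big[R(\omega)-R(\omega^*)\big]-\big[\hat R(\omega)-\hat R(\omega^*)\big],\qquad
A=\{\omega\in\Omega: D(\omega)\ge\eps/2\}.
\]
The random set $A$ consists of the classifiers that the sample flatters relative to $\omega^*$.

For fixed $\omega$, the quantity $D(\omega)$ is the average of the independent variables $L_{Z_j}(\omega^*)-L_{Z_j}(\omega)\in[-B,B]$, minus its mean. Normalize volume so that $\vol(\Omega)=1$. Fubini's theorem and Hoeffding's inequality give
\[
\E\vol(A)=\int_\Omega\Pb\big(D(\omega)\ge\eps/2\big)\,d\omega\le\exp\Big(-\frac{n\eps^2}{8B^2}\Big).
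\]

Suppose now that $R(\hat\omega)-R(\omega^*)\ge\eps$. Then $D(\hat\omega)\ge\eps$, because $\hat\omega$ minimizes $\hat R$. Every point of $(1-\tau)\hat\omega+\tau\Omega$ lies in $\Omega$ and within distance $2r\tau=\eps/(4M)$ of $\hat\omega$. Since $D$ is $2M$-Lipschitz,
\[
(1-\tau)\hat\omega+\tau\Omega\subseteq A,\qquad\text{and so}\qquad\vol(A)\ge\tau^d.
\]
By Markov's inequality, this happens with probability at most $\tau^{-d}\,\E\vol(A)$, which gives the claim.
\end{proof}

\subsection{Recovering the Original Guarantee}\label{sec:compare}
The threshold printed in Theorem~3 of \citet{hmcp} is $\frac{8}{\eps^2}\ln\frac e\gamma+d\ln\frac{16\lambda(d+\eta r)\gamma}{\eps}$. It does not involve $\delta$, so it cannot be meant literally. The intended statement can be read off from their proof. That proof implicitly treats the loss as having unit range, and bounds the failure probability by $2N\exp(-n\eps^2/8)$, where $N\le(2r\sqrt d/\zeta)^d$ is the size of a cover at scale $\zeta=\eps/(8\lambda(d+\eta r)\gamma)$. Solving for $n$ gives the condition
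\begin{equation}\label{eq:theirs}
n\ge\frac{8}{\eps^2}\Big[\ln\frac2\delta+d\ln\Big(r\sqrt d\cdot\frac{16\lambda(d+\eta r)\gamma}{\eps}\Big)\Big].
\end{equation}
Since $\gamma\ge1$ and $M\le\lambda(d+\eta r)$, every such $n$ satisfies~\eqref{eq:ours} with $B=1$. Theorem~\ref{thm:main} therefore contains this guarantee, constants included, and extends it to losses of any range.

The last line of their proof drops the factor $r\sqrt d$. Theorem~\ref{thm:main} yields that version too when $r\le2\gamma$, and for large $r$ it is false. Appendix~\ref{app} proves this, and shows that the dependence on $\delta$, the outer bracket in~\eqref{eq:theirs} and the dependence on the range of the loss are also necessary.

Finally, the proof of Theorem~\ref{thm:main} uses $\rho$ only through the inequality in Lemma~\ref{lem:eq}. If $\eta$ is understood as an arbitrary common Lipschitz constant of the maps $\NE_Z$, all of these conclusions hold with $\rho=\eta$.

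\section{Models of Externality}\label{sec:models}
The constant $\eta$ can grow like $\sqrt{k_{\max}}$, but the normalization in $\rho$ cancels this growth. We illustrate this on three families of externalities considered by \citet{hmcp}.

\begin{prop}\label{prop:models}
In~\eqref{eq:potential}, let $|g^+|\le G$ and $c(x_i,U_i)=\alpha\|U_i-x_i\|^2$ with $\alpha>0$. Then $\rho\le G/(2\kappa)$ in each of the following cases, so the sample size can be chosen independently of $k_{\max}$.
\begin{enumerate}
\item Convex externality: each $\sum_{j\ne i}t_{ij}$ is smooth and convex in $U$, and $\kappa=\alpha$.
\item Proportional externality: $t_{ij}=\frac{\beta}{k-1}\sum_m(U_{im}-x_{im})^2(U_{jm}-x_{jm})^2$ with $0\le\beta<\alpha$, and $\kappa=\alpha-\beta$.
\item Congestion externality: $t_{ij}=\frac{\beta}{k-1}\sum_m\exp(-(U_{im}-U_{jm})^2)$ with $0\le\beta<\alpha/2$, and $\kappa=\alpha-2\beta$.
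\end{enumerate}
\end{prop}
\begin{proof}
The mixed derivative of~\eqref{eq:potential} sends $v\in\mathbb{R}^d$ to the matrix with rows $g_iv$, so $b_Z\le G\sqrt k$. It remains to show $\kappa_Z\ge\kappa$. In a direction $W$, the total cost has second derivative $2\alpha\|W\|^2$. In the first case, $\sum_{i<j}t_{ij}=\frac12\sum_i\sum_{j\ne i}t_{ij}$ is convex, which suffices.

For $p,q\in[-1,1]$, the second derivatives of $p^2q^2$ and $e^{-(p-q)^2}$ in the direction $(v,w)$ are, respectively,
\[
2(qv+pw)^2+4pqvw\ge-2(v^2+w^2),\qquad
\big(4(p-q)^2-2\big)e^{-(p-q)^2}(v-w)^2\ge-4(v^2+w^2).
\]
Each agent belongs to $k-1$ pairs. Hence the second derivative of $\sum_{i<j}t_{ij}$ is at least $-2\beta\|W\|^2$ in the second case and at least $-4\beta\|W\|^2$ in the third.
\end{proof}

For congestion, Proposition~2 of \citet{hmcp} states the wider range $\beta<\alpha/\sqrt2$. However, for $k=2$, $d=1$ and $U_1=U_2$, the Hessian of $-\Phi_Z$ has the eigenvalue $2\alpha-4\beta$, so concavity fails once $\beta>\alpha/2$.

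\section{Discussion}
The argument uses little of the model. The volume step works for any compact convex parameter set with nonempty interior and diameter $2r$. Independence is needed only across instances, so the agents within an instance may be correlated. In the setting of Proposition~\ref{prop:models}, their number need not even be bounded.

Like the original proof, ours relies on a uniform lower bound on the curvature of the potential. It leaves open the question raised by \citet{hmcp} of what can be learned when the potential is not concave and equilibria may jump as the classifier changes.

\appendix
\section{Necessity of the Corrections}\label{app}
This appendix justifies our reading of the original statement. Nothing in it is used to prove Theorem~\ref{thm:main}.

\paragraph{The Threshold:} Take a single agent with gain $0$ and cost $r\|U_1-x_1\|^2$. She reports truthfully, and $\gamma=1$, $\eta=1/r$. Her feature is uniform on the basis vectors $e_1,\dots,e_d$. Her label is independent of it, with mean $\theta=4\eps/B<1$. With $\clip$ denoting truncation to $[-1,1]$, let
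\[
\ell(s,y)=\frac B2\Big(1-y\clip\big(s\sqrt d/r\big)\Big)\in[0,B],\qquad\lambda=\frac{B\sqrt d}{2r}.
\]

\begin{prop}\label{prop:lower}
In this example, there is an empirical risk minimizer for which $\Pb(R(\hat\omega)-R(\omega^*)\ge\eps)$ is positive for every $n$, and is at least $1/6$ for $n\le dB/(16\eps)$.
\end{prop}
\begin{proof}
Set $\hat\omega_m=r/\sqrt d$ if the labels observed at $e_m$ have positive sum, and $\hat\omega_m=-r/\sqrt d$ otherwise. This minimizes $\hat R$, while the vector with all entries $r/\sqrt d$ minimizes $R$. The excess risk is $B\theta F=4\eps F$, where $F$ is the fraction of negative entries of $\hat\omega$. With positive probability all labels are $-1$, and then $F=1$.

For the second claim, couple each label with a fair sign so that the two differ with probability $\theta/2$, independently across samples and of the features. The fair signs observed at $e_m$ have nonpositive sum with probability at least $1/2$. The probability that any of them differs from its label is at most $n\theta/(2d)\le1/8$. Therefore $\frac38\le\E F\le\frac14+\frac34\Pb(F\ge\frac14)$, which gives $\Pb(F\ge\frac14)\ge\frac16$.
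\end{proof}

The first claim shows that any valid threshold must depend on $\delta$. Now fix $\delta=1/7$, and note that in this example $16\lambda(d+\eta r)\gamma/\eps=8B\sqrt d\,(d+1)/(r\eps)$.
\begin{itemize}
\item \emph{The outer bracket is needed.} Let $B=r=1$, $\eps=d^{-1/2}$ and $d\to\infty$. If $8/\eps^2$ multiplied only the first term of~\eqref{eq:theirs}, the threshold would be $O(d\log d)$. The guarantee fails for all $n\le d^{3/2}/16$.
\item \emph{The factor $r\sqrt d$ cannot simply be deleted.} Let $B=d=1$, $\eps=1/16$ and $r\to\infty$. Without that factor, \eqref{eq:theirs} eventually admits $n=1$, for which the guarantee fails.
\item \emph{The range of the loss matters.} Let $d=r=1$, $\eps=1/16$ and $B\to\infty$. The threshold~\eqref{eq:theirs} is $O(\log B)$, while the guarantee fails for all $n\le B$.
\end{itemize}

\paragraph{The Lipschitz Constant:} Let $d=1$, $k_{\max}=2$ and $g^+=1$, with cost $(U_i-x_i)^2$ and externality $t_{12}=4(U_1-x_1)^2+4(U_2-x_2)^2$. With two agents, $(b_Z+1)/\kappa_Z=(1+\sqrt2)/5<1/2$. Yet a lone agent with feature $0$ reports $\omega/2$ for small $\omega>0$. The constant computed from $k_{\max}$ agents alone is thus not a Lipschitz constant for smaller instances.

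\end{document}
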